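\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\snorm}[1]{\Vert #1 \Vert}
\newcommand{\inorm}[1]{\Vert #1 \Vert_\infty}
\DeclareMathOperator{\tr}{tr}

\title{Reproducing Kernel Hilbert Spaces Cannot Match a Typical Continuous Function on a Set of Positive Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $H$ be any reproducing kernel Hilbert space on a compact metric space with an atomless probability measure. We prove that a typical continuous function agrees with no element of $H$ on any set of positive measure. On $[0,1]^d$ this remains true for functions of smoothness $d/2$, and both the smoothness and the size of the sets are optimal.
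\end{abstract}

\vspace*{2ex}

For a compact metric space $X$, let $C(X)$ be the Banach space of continuous functions $X\to\R$. Steinwart \cite{St20} proved that, for uncountable $X$, every reproducing kernel Hilbert space (RKHS) $H$ on $X$ misses some $f\in C(X)$. Could $H$ nevertheless contain every continuous function after a change on a small set, as in Lusin's theorem, or at least reproduce a non-negligible piece of it? To make this precise, we fix a Borel probability measure $\mu$ on $X$ and write
\[
L(H):=\bigl\{f\in C(X): f_{|A}=h_{|A}\text{ for some }h\in H\text{ and Borel }A\text{ with }\mu(A)>0\bigr\}.
\]
Our main result says that even this enlargement of $H\cap C(X)$ is small. It requires no boundedness, measurability, or separability. Here $C^s([0,1]^d)$ consists of the restrictions of compactly supported, $\lfloor s\rfloor$ times continuously differentiable functions on $\R^d$ whose highest derivatives are $(s-\lfloor s\rfloor)$-H\"older continuous if $s\notin\N$.

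\begin{theorem}\label{main}
Let $X$ be a compact metric space and $\mu$ be an atomless Borel probability measure on $X$. Then the following statements hold for every RKHS $H$ on $X$.
\begin{enumerate}
\item[i)] The set $L(H)$ is meagre in $C(X)$.
\item[ii)] There is a centered Gaussian measure $P$ on $C(X)$, which does not depend on $H$, such that every translate of $L(H)$ is contained in a $P$-null set.
\item[iii)] Let $X=[0,1]^d$ and $\mu$ be the Lebesgue measure. If a Banach space $E$ is continuously included in $C(X)$ and contains $C^{d/2}(X)$, then $L(H)\cap E$ is meagre in $E$.
\end{enumerate}
\end{theorem}

An uncountable compact metric space contains a Cantor set and thus carries an atomless $\mu$, so \emph{i)} implies the theorem of \cite{St20}. If $H$ consists of measurable functions, then $f\notin L(H)$ means that every $h\in H$ differs from $f$ almost everywhere. The exponent in \emph{iii)} is optimal, because for $s>t>d/2$ the Sobolev space $H^t([0,1]^d)$ is an RKHS containing $C^s([0,1]^d)$.

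The closest results for general RKHSs concern membership in $H$. Sch\"olpple and Steinwart \cite{ScSt} show that no RKHS with bounded kernel contains the $\alpha$-H\"older functions on the cube if $\alpha<d/2$, and they treat Besov and Triebel--Lizorkin spaces up to limit cases. Part \emph{iii)} drops the boundedness, includes limit cases such as the Lipschitz functions on the square, and excludes agreement on all sets of positive measure. Steinwart \cite{St24} gives a nuclearity condition that is necessary for Gaussian paths to belong to an RKHS, and Theorem~\ref{gauss} below shows that its local version exactly governs $L(H)$. Agreement on sets of positive measure is a classical theme in Fourier analysis. Katznelson \cite{Ka} constructed a continuous function that differs almost everywhere from each absolutely convergent Fourier series, and hence from each element of an RKHS with a continuous translation invariant kernel on the circle. See \cite{Ol} for refinements, and \cite{Hr,HKK} for the idea of using Gaussian processes in that problem.

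Since $A$ depends on $f$, there is no linear operator to which the closed graph argument of \cite{St20} or the type and cotype arguments of \cite{ScSt} could be applied. Their place is taken by the following lemma. Its proof combines a Fano-type argument with the link between entropy and the Brascamp--Lieb inequality, for which we refer to \cite{CaCo}. Related rigidity results for independent random variables can be found in \cite{Mal}.

\begin{lemma}\label{rigid}
Let $F$ be a centered Gaussian vector in $\R^N$ with covariance $\Sigma$, and let $U$ be a square integrable random vector in $\R^N$ on the same probability space. Put $T:=\E\,UU^\top$. If $\Pr(F_i=U_i)\geq\gamma>0$ for all $i$, then
\[
\tr\Sigma^{1/2}\leq 24\,\gamma^{-2}\tr T^{1/2}.
\]
\end{lemma}

\begin{proof}
Fix $s>0$ and put $\eta:=\gamma/4$, $t:=\eta^2s$,
\[
D:=\tr\bigl(\Sigma(\Sigma+s)^{-1}\bigr),\qquad \Lambda:=\log\det(\mathrm{Id}+T/t).
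\]
We will show $D\leq3\Lambda/\gamma$. Let $W,W'$ be standard Gaussian vectors such that $W$, $W'$, and $(F,U)$ are independent, and define
\begin{align*}
Y&:=U+\sqrt t\,W, & \hat U&:=T(T+t)^{-1}Y,\\
Y'&:=F+\sqrt s\,W', & V&:=F-\Sigma(\Sigma+s)^{-1}Y'.
\end{align*}
The vectors $V$ and $Y'$ are jointly Gaussian and uncorrelated, hence independent, and $V$ has covariance $S:=s\Sigma(\Sigma+s)^{-1}\leq s\,\mathrm{Id}$. Moreover, $x/(1+x)\leq\log(1+x)$ gives
\begin{equation}\label{error}
\E|U-\hat U|^2=t\tr\bigl(T(T+t)^{-1}\bigr)\leq t\Lambda.
\end{equation}
Write $I$ for mutual information, see e.g.~\cite{PoWu}. By the chain rule, the data processing inequality, and the fact that Gaussian vectors maximize entropy for given second moments,
\begin{equation}\label{info}
I\bigl(V;(Y,Y')\bigr)=I(V;Y\,|\,Y')\leq I\bigl((V,Y');Y\bigr)\leq I(U;Y)\leq\Lambda/2.
\end{equation}

Next we use the geometric Brascamp--Lieb inequality \cite{Ba} in its Gaussian form: if $\theta_i\in\R^N$ are unit vectors and $c_i>0$ satisfy $\sum_ic_i\theta_i\theta_i^\top=\mathrm{Id}$, then
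\[
\E\prod_i\varphi_i(\langle W,\theta_i\rangle)^{c_i}\leq\prod_i\bigl(\E\,\varphi_i(W_1)\bigr)^{c_i}
\]
for all measurable $\varphi_i\geq0$. It remains true if only $\sum_ic_i\theta_i\theta_i^\top\leq\mathrm{Id}$, since we can add eigenvectors of the difference together with the functions $\varphi=1$. Let $\sigma_i^2:=S_{ii}$, and omit indices with $\sigma_i=0$ from all sums. The choice $c_i:=\sigma_i^2/s$ and $\theta_i:=S^{1/2}e_i/\sigma_i$ gives $\sum_ic_i\theta_i\theta_i^\top=S/s\leq\mathrm{Id}$ and $\sum_ic_i=D$. Define
\[
\Psi(v):=\sum_ic_i\mathbf 1_{\{|v_i|\leq\eta\sigma_i\}},\qquad v\in\R^N.
\]
A standard normal variable falls into an interval of length $2\eta$ with probability at most $\eta$. For each fixed $b\in\R^N$ we therefore get
\begin{equation}\label{laplace}
\E\,e^{\Psi(V-b)}\leq\prod_i\bigl(1+(e-1)\eta\bigr)^{c_i}\leq e^{2\eta D}.
\end{equation}

Now $F-\hat U=V-b(Y,Y')$ for a linear map $b$. We apply the Donsker--Varadhan inequality $\int\psi\,dQ\leq\mathrm{KL}(Q\Vert Q')+\log\int e^\psi dQ'$, valid for bounded measurable $\psi$, to the joint law $Q$ of $V$ and $(Y,Y')$ and the product $Q'$ of their laws. By \eqref{info} and \eqref{laplace},
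\[
\E\,\Psi(F-\hat U)\leq\Lambda/2+\gamma D/2.
\]
On the other hand, our assumption, Chebyshev's inequality, and \eqref{error} yield
\[
\E\,\Psi(F-\hat U)\geq\sum_ic_i\Bigl(\gamma-\frac{\E(U_i-\hat U_i)^2}{\eta^2\sigma_i^2}\Bigr)\geq\gamma D-\Lambda.
\]
Hence $D\leq3\Lambda/\gamma$. For $s=r^2$ this reads
\[
\tr\bigl(\Sigma(\Sigma+r^2)^{-1}\bigr)\leq\frac3\gamma\log\det\Bigl(\mathrm{Id}+\frac{16\,T}{\gamma^2r^2}\Bigr).
\]
It remains to integrate over $r>0$, using $\int_0^\infty a/(a+r^2)\,dr=\pi\sqrt a/2$ and $\int_0^\infty\log(1+a/r^2)\,dr=\pi\sqrt a$ for each eigenvalue.
\end{proof}

To handle unbounded and non-measurable kernels, we use the sublevel sets from \cite{St20} and then compactify them. For $m\in\N$ let $X_m$ be the set of $x\in X$ at which evaluation on $H$ has norm at most $m$. We only consider those $m$ with $X_m\neq\emptyset$. Let $Z_m$ be the Stone--\v Cech compactification of the \emph{discrete} space $X_m$. If $u:X\to\R$ is bounded on $X_m$, then $u_{|X_m}$ has a unique extension $\bar u\in C(Z_m)$. The inclusion $X_m\to X$ extends to a continuous map $\pi:Z_m\to X$, and $\bar f=f\circ\pi$ for $f\in C(X)$.

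Choose a Borel set $Y_m\supset X_m$ of minimal measure. Every Borel subset of $Y_m\setminus X_m$ is null, so $u_{|X_m}\mapsto\int_{Y_m}u\,d\mu$ is a well-defined positive functional on the restrictions of bounded Borel functions. A Hahn--Banach extension to $\ell_\infty(X_m)=C(Z_m)$ attains its norm at $1$ and is thus positive. We obtain a Radon measure $\nu_m$ on $Z_m$ with
\begin{equation}\label{lift}
\int\bar u\,d\nu_m=\int_{Y_m}u\,d\mu\qquad\text{for all bounded Borel }u:X\to\R.
\end{equation}
In particular, the image measure satisfies $\pi(\nu_m)=\mu_{|Y_m}\leq\mu$. Let $J_m:H\to L_2(\nu_m)$ be the operator $h\mapsto\bar h$. For $l\in\N$ let $\mathcal K_{m,l}$ be the closure of $\{J_mh:\snorm h_H\leq l\}$, and put
\[
L_{m,l}:=\bigl\{f\in C(X):\nu_m(\bar f=u)\geq1/l\text{ for some }u\in\mathcal K_{m,l}\bigr\}.
\]

\begin{lemma}\label{cover}
The operators $J_m$ are compact, the sets $L_{m,l}$ are closed in $C(X)$, and $L(H)\subset\bigcup_{m,l}L_{m,l}$.
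\end{lemma}

\begin{proof}
For $z\in Z_m$, the functional $h\mapsto\bar h(z)$ has norm at most $m$. A bounded sequence in $H$ has a weakly Cauchy subsequence $(h_n)$. Then $(\bar h_n)$ is uniformly bounded and converges pointwise, hence in $L_2(\nu_m)$. So $J_m$ and $\mathcal K_{m,l}$ are compact.

The set $\{v\in L_2(\nu_m):\nu_m(v=0)\geq1/l\}$ is closed. Indeed, if $v_n\to v$ with $v_n$ in this set, we may assume convergence almost everywhere, and then $v$ vanishes almost everywhere on $\limsup_n\{v_n=0\}$. Together with the compactness of $\mathcal K_{m,l}$, this shows that $L_{m,l}$ is closed.

Finally, let $f=h$ on a Borel set $A$ with $\mu(A)>0$. Since the $Y_m$ cover $X$, we have $\mu(A\cap Y_m)>0$ for some $m$. For $u:=\mathbf 1_A$ we have $\bar u\cdot(\bar f-\bar h)=0$, and thus $\nu_m(\bar f=\bar h)\geq\mu(A\cap Y_m)$ by \eqref{lift}. Hence $f\in L_{m,l}$ for large $l$.
\end{proof}

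We can now determine which Gaussian measures avoid all the sets $L(H)$. Let $P$ be a centered Gaussian measure on $C(X)$ with covariance function $\kappa$. For a finite Borel measure $\rho$ on $X$, let $\tau(\rho):=\sum_i\sqrt{\lambda_i}$, where $\lambda_i$ are the eigenvalues of the integral operator with kernel $\kappa$ on $L_2(\rho)$. We abbreviate $\tau(A):=\tau(\mu_{|A})$.

\begin{theorem}\label{gauss}
If $\tau(A)=\infty$ for all Borel sets $A$ with $\mu(A)>0$, then $P(L_{m,l}-f_0)=0$ for every RKHS $H$ on $X$, all $m,l$, and all $f_0\in C(X)$. In particular, $P$-almost no $f$ belongs to $L(H)$.

Otherwise, there are a compact set $K$ with $\mu(K)>0$ and an RKHS $H$ on $X$ with continuous kernel such that $P$-almost every $f$ agrees on $K$ with an element of $H$.
\end{theorem}

\begin{proof}
We begin with two properties of $\tau$. Let $\xi_x\in L_2(P)$ be the random variable $f\mapsto f(x)$. The non-zero $\lambda_i$ are also the non-zero eigenvalues of $C_\rho:=\int\xi_x\otimes\xi_x\,d\rho(x)$. By the min-max principle, $\rho\geq a\rho'$ thus implies $\tau(\rho)\geq\sqrt a\,\tau(\rho')$. Moreover, the squared Hilbert--Schmidt norm of $C_\rho-C_{\rho'}$ is $\iint\kappa^2\,d(\rho-\rho')\,d(\rho-\rho')$. If $\rho_N\to\rho$ weakly, the ordered eigenvalues therefore converge, and Fatou's lemma gives $\tau(\rho)\leq\liminf_N\tau(\rho_N)$.

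Suppose that $M:=L_{m,l}-f_0$ satisfies $P(M)>0$. Since $J_m$ is compact, $H_0:=(\ker J_m)^\perp$ is separable. Its closed ball $B$ of radius $l$ is compact and metrizable in the weak topology, $J_m$ is continuous on $B$, and $J_mB=\mathcal K_{m,l}$. As in Lemma~\ref{cover}, the set
\[
\bigl\{(f,h)\in C(X)\times B:\nu_m(\bar f_0+\bar f=\bar h)\geq1/l\bigr\}
\]
is closed. Its sections over $f\in M$ are non-empty and compact, so it admits a Borel selection $f\mapsto h_f$ on $M$, see \cite[Thm.~18.18]{Ke}. We set $h_f:=0$ outside $M$. Expanding $h_f$ in an orthonormal basis of $H_0$ shows that $\bar h_f(z)$ is jointly measurable in $(f,z)$. By Fubini's theorem,
\[
w(z):=P\bigl(\{f:\bar f_0(z)+\bar f(z)=\bar h_f(z)\}\bigr)
\]
satisfies $\int w\,d\nu_m\geq P(M)/l$. Hence $Z_*:=\{w\geq\gamma\}$ has positive measure for some $\gamma>0$.

Given $z_1,\dots,z_N\in Z_*$, we apply Lemma~\ref{rigid} on $(C(X),P)$ to $F_i:=f(\pi z_i)$ and $U_i:=\bar h_f(z_i)-\bar f_0(z_i)$. If $\Phi_i\in H_0$ represents $h\mapsto\bar h(z_i)$ on $H_0$, then $\snorm{\Phi_i}_H\leq m$ and
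\[
U_i=\bigl\langle(h_f,-1),(\Phi_i,\bar f_0(z_i))\bigr\rangle_{H_0\oplus\R}.
\]
The operator $\R^N\to L_2(P)$, $a\mapsto\sum_ia_iU_i$, has trace norm $\tr T^{1/2}$. By the last formula it is a product of two operators with Hilbert--Schmidt norms at most $\sqrt N(m^2+\inorm{f_0}^2)^{1/2}$ and $(l^2+1)^{1/2}$. Consequently,
\[
\tau\Bigl(\frac1N\sum_{i=1}^N\delta_{\pi z_i}\Bigr)=\frac{\tr\Sigma^{1/2}}{\sqrt N}\leq24\,\gamma^{-2}(m^2+\inorm{f_0}^2)^{1/2}(l^2+1)^{1/2}.
\]
Let $\rho$ be the image under $\pi$ of the normalized restriction of $\nu_m$ to $Z_*$. By the law of large numbers, $\rho$ is a weak limit of such empirical measures, and so $\tau(\rho)<\infty$. Since $\rho$ has a density with respect to $\mu$, we find $a>0$ and $A$ with $\mu(A)>0$ and $\rho\geq a\mu_{|A}$. Thus $\tau(A)<\infty$, which proves the first assertion.

For the second, we localize the construction in \cite[Thm.~3.9]{St24}. Let $\mu(A)>0$ and $\tau(A)<\infty$. The orthonormal eigenfunctions $e_i\in L_2(\mu_{|A})$ with $\lambda_i>0$ have continuous representatives, and $\int_A\sum_i\sqrt{\lambda_i}\,e_i^2\,d\mu=\tau(A)$. By Egorov's theorem, this series converges uniformly on a compact $K\subset A$ of positive measure, and we may assume that $K$ is the support of $\mu_{|K}$. Then $x\mapsto(\lambda_i^{1/4}e_i(x))_i$ is a continuous map $K\to\ell_2$. It extends to a continuous $\Phi:X\to\ell_2$ by \cite{Du}, and $H:=\{\langle a,\Phi(\cdot)\rangle:a\in\ell_2\}$ is an RKHS with continuous kernel. The coefficients $a_i(f):=\lambda_i^{-1/4}\int_Afe_i\,d\mu$ satisfy $\E\sum_ia_i(f)^2=\tau(A)$, and almost every $f$ lies in the closed span of the $e_i$ in $L_2(\mu_{|A})$. For $P$-almost every $f$ we thus have $f=\langle a(f),\Phi(\cdot)\rangle$ almost everywhere on $K$, and by continuity everywhere on $K$.
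\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Throughout, the $g_{n,i}$, $g_q$, and $g_q'$ are independent standard normal variables.

\emph{ii)} For $n\geq1$, split $X$ into $16^n$ Borel sets of equal measure. Choose compact subsets $K_{n,i}$ of these whose union has measure at least $1-1/n$, and continuous $\psi_{n,i}:X\to[0,1]$ that equal $1$ on $K_{n,i}$ and, for fixed $n$, have disjoint supports. Since $\E\max_i|g_{n,i}|=O(\sqrt n)$, the series
\[
f:=\sum_{n\geq1}2^{-n}\sum_{i=1}^{16^n}g_{n,i}\psi_{n,i}
\]
converges almost surely in $C(X)$. Let $P$ be its law. Its covariance operator on $L_2(\mu_{|A})$ dominates $4^{-n}\sum_i\psi_{n,i}\otimes\psi_{n,i}$ for each $n$. Using orthogonality and $\mu(K_{n,i})\leq16^{-n}$, we find
\[
\tau(A)\geq2^{-n}\sum_i\mu(A\cap K_{n,i})^{1/2}\geq2^n\sum_i\mu(A\cap K_{n,i})\geq2^n\bigl(\mu(A)-1/n\bigr).
\]
Hence $\tau(A)=\infty$ if $\mu(A)>0$, and Theorem~\ref{gauss} and Lemma~\ref{cover} give the assertion.

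\emph{i)} Theorem~\ref{gauss} also applies to the law of $f/j$ for each $j\in\N$. Given $f_0\in C(X)$, we thus almost surely have $f_0+f/j\notin L_{m,l}$ for all $j$. So the closed sets $L_{m,l}$ have empty interior.

\emph{iii)} Let $\Omega_n:=\{2^n,\dots,2^{n+1}-1\}^d$ and $f:=\sum_{n\geq1}f_n$, where
\[
f_n(x):=\frac{2^{-nd}}n\sum_{q\in\Omega_n}\bigl(g_q\cos2\pi\langle q,x\rangle+g_q'\sin2\pi\langle q,x\rangle\bigr).
\]
Each $f_n(x)$ has variance $n^{-2}2^{-nd}$. By Bernstein's inequality $\inorm{\partial_if_n}\leq2\pi\,2^{n+1}\inorm{f_n}$, the norm $\inorm{f_n}$ is at most twice the maximum of $|f_n|$ over a fixed grid of $O(2^{nd})$ points. The Gaussian tail bound and the Borel--Cantelli lemma then show that almost surely
\begin{equation}\label{blocks}
\inorm{\partial^\alpha f_n}=O\bigl(n^{-1/2}2^{n(|\alpha|-d/2)}\bigr)
\end{equation}
for $\alpha=0$, and hence for every multi-index $\alpha$. In particular, $f$ defines a Gaussian measure on $C(X)$. For this measure, $\tau(A)$ is the trace norm of the operator $\ell_2\to L_2(\mu)$ that maps the unit vectors to the functions $n^{-1}2^{-nd}\mathbf 1_A\cos2\pi\langle q,\cdot\rangle$ and $n^{-1}2^{-nd}\mathbf 1_A\sin2\pi\langle q,\cdot\rangle$. Pairing them with the orthonormal functions $\sqrt2\cos2\pi\langle q,\cdot\rangle$ and $\sqrt2\sin2\pi\langle q,\cdot\rangle$ gives
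\[
\tau(A)\geq\sqrt2\,\mu(A)\sum_{n\geq1}\frac1n=\infty\qquad\text{if }\mu(A)>0.
\]

We claim that almost every $f$ has the following property: for each $\eps>0$ there is a $g\in C^{d/2}(X)$ with $\mu(f\neq g)\leq\eps$. If $d$ is odd, \eqref{blocks} allows termwise differentiation up to order $(d-1)/2$, and for $|\alpha|=(d-1)/2$ it gives
\[
|\partial^\alpha f(x)-\partial^\alpha f(y)|\leq C\sum_n\min\bigl\{2^{-n/2},2^{n/2}|x-y|\bigr\}\leq C'|x-y|^{1/2}.
\]
So we can take $g=f$. If $d$ is even, then $\sum_n\E\snorm{\partial^\alpha f_n}_{L_2(\mu)}^2\leq C\sum_nn^{-2}$ for $|\alpha|\leq d/2$. By orthogonality, the periodic function $f$ almost surely belongs to $W^{d/2,2}_{\mathrm{loc}}(\R^d)$. After multiplying by a cutoff function, the claim follows from a theorem of Calder\'on and Zygmund \cite{CaZy}, see also \cite[Sec.~3.10]{Zi}: for $r\in\N$, every function in $W^{r,2}(\R^d)$ agrees with a $C^r$-function outside a set of arbitrarily small measure.

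Now fix $m$, $l$, and $f_0\in E$. By Theorem~\ref{gauss} and the claim, there are $f\in C(X)$ and $g\in C^{d/2}(X)$ with $\mu(f\neq g)\leq1/(2l)$ and $f_0+f/j\notin L_{m,2l}$ for all $j\in\N$. Since $\nu_m(\bar f\neq\bar g)\leq\mu(f\neq g)$, it follows that $f_0+g/j\notin L_{m,l}$ for all $j$. These functions converge to $f_0$ in $E$. Thus $L_{m,l}\cap E$, which is closed in $E$, has empty interior in $E$.
\end{proof}

We close by showing how far Theorem~\ref{main} extends in two other respects. The first is the size of the sets. Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous and increasing with $\varphi(0)=0$, and let $\mathcal H^\varphi$ be the associated Hausdorff measure on $[0,1]^d$. If $\liminf_{r\to0}\varphi(r)/r^d<\infty$, then Lebesgue null sets are $\mathcal H^\varphi$-null, so Theorem~\ref{main} also excludes agreement on Borel sets of positive $\mathcal H^\varphi$-measure. For every other $\varphi$ this fails, already for very small $H$. The proof adapts the potential-theoretic slicing method, see e.g.~\cite[Ch.~10]{Mat}. Large level sets of randomly perturbed continuous functions were obtained earlier in \cite{BDE}.

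\begin{theorem}\label{hausdorff}
If $\varphi(r)/r^d\to\infty$ for $r\to0$, then there is an RKHS $H\subset C([0,1]^d)$ with $\dim H\leq3$ such that for every $f\in C([0,1]^d)$ some $h\in H$ satisfies $\mathcal H^\varphi(\{f=h\})>0$. In particular, agreement on sets of Hausdorff dimension $d$ can be achieved for all $f$.
\end{theorem}

\begin{proof}
Let $\mu$ be the Lebesgue measure on $X:=[0,1]^d$. Choose integers $0<j_0<j_1<\cdots$ with $2^{-jd}\leq4^{-n}\varphi(2^{-j-1})$ for all $n\geq1$ and $j>j_{n-1}$. Let $\mathcal D_n$ be the family of dyadic cubes in $X$ of side length $2^{-j_n}$. Running through Hilbert's curve forwards and backwards gives a continuous, $1$-periodic $p:\R\to[0,1]^2$ that maps the uniform distribution on $[0,1]$ to that on $[0,1]^2$. With independent standard Gaussian $2\times2$ matrices $\Xi_n$, define the almost surely continuous map
\[
G(x):=\sum_{n\geq1}2^{-n}\,\Xi_n\,p(2^{j_n}x_1),\qquad x\in X.
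\]
The covariance of $G(x)-G(y)$ is $\sigma^2\mathrm{Id}$, where $\sigma\geq2^{-n}|p(2^{j_n}x_1)-p(2^{j_n}y_1)|$ for all $n$, and $\E|G(x)-G(y)|^{-1}=\sqrt{\pi/2}/\sigma$. Since $|a-b|^{-1}$ is integrable over $[0,1]^2\times[0,1]^2$, the integral of this expectation over $Q\times Q$ is at most $C2^n\mu(Q)^2$ for $Q\in\mathcal D_n$. Hence we can fix a continuous realization of $G$ with
\[
M:=\sum_{n\geq1}4^{-n}\sum_{Q\in\mathcal D_n}\frac1{\mu(Q)}\int_Q\int_Q\frac{dx\,dy}{|G(x)-G(y)|}<\infty.
\]
Let $H$ be the span of $1$ and the two components of $G$, with any inner product.

Given $f\in C(X)$, put $u_t:=f-\langle t,G\rangle$ for $t\in[0,1]^2$, and $b:=1+\sup_t\inorm{u_t}$. For $c\in[-b,b]$ and $\eps\in(0,1)$, let $\rho_{t,c,\eps}$ be the restriction of $\mu/(2\eps)$ to $\{|u_t-c|\leq\eps\}$. We also define
\[
\mathcal E(\rho):=\sum_{n\geq1}4^{-n}\sum_{Q\in\mathcal D_n}\frac{\rho(Q)^2}{\mu(Q)}.
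\]
We have $\iint\rho_{t,c,\eps}(X)\,dc\,dt=1$, and so $\iint\rho_{t,c,\eps}(X)^2\,dc\,dt\geq1/(2b)$. If both $u_t(x)$ and $u_t(y)$ are within $\eps$ of $c$, then $t$ lies in a strip of width $4\eps/|G(x)-G(y)|$, and for given $t$ the number $c$ lies in an interval of length $2\eps$. This yields $\iint\mathcal E(\rho_{t,c,\eps})\,dc\,dt\leq2\sqrt2M<3M$. For some $(t,c)=(t_\eps,c_\eps)$ we must therefore have $\mathcal E(\rho_{t,c,\eps})<6bM\rho_{t,c,\eps}(X)^2$. Normalizing gives a probability measure $\rho_\eps$ on $\{|u_{t_\eps}-c_\eps|\leq\eps\}$ with $\mathcal E(\rho_\eps)\leq6bM$.

Choose a sequence $\eps\to0$ along which $(t_\eps,c_\eps)$ converges to some $(t,c)$, and put $h:=c+\langle t,G\rangle$. By compactness, every open $O\supset\{f=h\}$ satisfies $\rho_\eps(O)=1$ for all sufficiently small $\eps$ in this sequence.

Suppose that $\mathcal H^\varphi(\{f=h\})=0$, and let $\eta>0$. Then $\{f=h\}$ is covered by open sets $O_i$ of diameters $r_i\in(2^{-j(i)-1},2^{-j(i)}]$, where $j(i)>j_0$ and $\sum_i\varphi(r_i)\leq\eta$. Each $O_i$ meets at most $3^d$ dyadic cubes of side length $2^{-j(i)}$. Let $W_n$ be the union of these cubes over all $i$ with $j_{n-1}<j(i)\leq j_n$. Then $W_n$ is a union of cubes from $\mathcal D_n$, and $\sum_n4^n\mu(W_n)\leq3^d\eta$. For small $\eps$, the Cauchy--Schwarz inequality gives
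\[
1\leq\sum_n\ \sum_{Q\in\mathcal D_n,\,Q\subset W_n}\rho_\eps(Q)\leq\bigl(6bM\cdot3^d\eta\bigr)^{1/2},
\]
which is false for small $\eta$. For the last assertion take $\varphi(r)=r^d\log(1/r)$ near $0$.
\end{proof}

The second is the role of the Hilbert space structure in part \emph{i)}. We call a Banach space of functions on $X$ with continuous point evaluations a reproducing kernel Banach space (RKBS), and define $L(H)$ as before.

\begin{theorem}\label{banach}
Let $X$ and $\mu$ be as in Theorem~\ref{main}. If an RKBS $H$ on $X$ contains no isomorphic copy of $\ell_1$, then $L(H)$ is meagre in $C(X)$. Conversely, every separable Banach space that contains such a copy is isometric to an RKBS $H$ on $X$ with $L(H)=C(X)$.
\end{theorem}

\begin{proof}
By Rosenthal's theorem \cite{Ro}, every bounded sequence in a Banach space without copies of $\ell_1$ has a weakly Cauchy subsequence. So Lemma~\ref{cover} holds for $H$ with the same proof. Suppose that $L_{m,l}$ contains the closed ball with center $f_0$ and radius $\delta>0$, and put $\gamma:=1/l$. Since $\mu$ is atomless, there are independent random variables $v_1,v_2,\dots$ on $(X,\mu)$ that are uniformly distributed on $[0,\delta]$. Lusin's theorem gives $f_i\in C(X)$ with $\inorm{f_i}\leq\delta$ and $\mu(f_i\neq v_i)\leq\gamma^2/8$. Choose $u_i\in\mathcal K_{m,l}$ such that $A_i:=\{\bar f_0+\bar f_i=u_i\}$ satisfies $\nu_m(A_i)\geq\gamma$. Passing to a subsequence, we may assume that $(u_i)$ converges. Sums over any $n$ indices satisfy $\int(\sum_i\mathbf 1_{A_i})^2d\nu_m\geq n^2\gamma^2$, so there are arbitrarily large $i\neq j$ with $\nu_m(A_i\cap A_j)\geq\gamma^2/2$. On $A_i\cap A_j$ we have $\bar f_i-\bar f_j=u_i-u_j$, and therefore
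\[
\frac{\gamma^2}2\leq\mu(|f_i-f_j|\leq\eps)+\nu_m(|u_i-u_j|>\eps)\leq\frac{\gamma^2}4+\frac{2\eps}\delta+\frac{\snorm{u_i-u_j}_{L_2(\nu_m)}^2}{\eps^2}
\]
for all $\eps>0$. This is false for small $\eps$ and large $i,j$. Hence all $L_{m,l}$ are nowhere dense.

Conversely, let $B$ be separable and contain a copy of $\ell_1$. Fix a compact $K\subset X$ with $0<\mu(K)<1$. The separable space $C(K)$ is a quotient of $\ell_1$. Extending the quotient map coordinatewise by the Hahn--Banach theorem gives a bounded operator $R:B\to\ell_\infty(K)$ whose range contains $C(K)$. Choose distinct $x_n\in X\setminus K$ and functionals $b_n'\in B'$ that separate the points of $B$. To $b\in B$ we assign the function that equals $Rb$ on $K$, $b_n'(b)$ at $x_n$, and $0$ elsewhere. This assignment is linear and injective. Its range $H$, equipped with the norm of $B$, is an RKBS, and every $f\in C(X)$ agrees on $K$ with an element of $H$.
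\end{proof}

\end{document}
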